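# Tight bounds on listing violated tournament precedence inequalities for the Time Window Assignment Vehicle Routing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how fast the violated path and tournament precedence inequalities for the Time Window Assignment Vehicle Routing Problem (TWAVRP) can be listed. For $n$ clients and scenario set $\Omega$, Dalmeijer and Spliet list the first class in $O(|\Omega|^2n^6)$ time. For the second class they use a path enumeration with no explicit bound. We prove that for $n\ge3$ this enumeration retains at most $2n-4$ paths from one client to another, and we construct an example that attains this number for every $n$. We then list both classes, with paths represented by pointers, in $O(|\Omega|^2n^3)$ arithmetic operations. A second construction shows that this is optimal. Finally, if the arc sets of an inequality may be one arc away from acyclic, deciding whether a violated inequality exists becomes strongly NP-complete.

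**Keywords:** *Vehicle Routing, Precedence Inequalities, Tournament Constraints, Separation.*
**MSC codes:** *90C57 (Branch-and-cut), 90C60 (Complexity), 05D05 (Extremal set theory).*

## 1 Introduction

In the Time Window Assignment Vehicle Routing Problem (TWAVRP) of Spliet and Gabor (2014), a distributor promises each client a delivery window before demand is known. Routes are then planned for each demand scenario, and the goal is to minimize their expected cost.

The windows link the scenarios. If one scenario spends a long time getting from client $i$ to client $j$, another cannot spend a long time getting from $j$ to $i$. Dalmeijer and Spliet (2016) turn this fact into the *precedence inequalities*, which make their branch-and-cut algorithm 3.8 times faster. Later exact methods include scenario decomposition (Subramanyam et al., 2018) and branch-price-and-cut (Dalmeijer and Desaulniers, 2021).

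Dalmeijer and Spliet prove that separating the full class is co-NP-hard, and they study two subclasses. They list all violated *path* precedence inequalities in $O(|\Omega|^2n^6)$ time. For the stronger *tournament* precedence inequalities, they enumerate paths and backtrack when the transitive closure of a path carries too little flow. They leave algorithms for inequalities with cyclic arc sets as a topic for further research.

The enumeration comes from Ascheuer et al. (2001), who use it for the tournament constraints of Ascheuer et al. (2000). Similar searches remain in use, for example in van Rossum et al. (2026). Ascheuer et al. state that the number of retained paths is polynomial, a statement that we recall being credited to Savelsbergh. We do not claim polynomiality as new. However, we know of no published proof, explicit bound or worst-case example.

In this paper, we determine the worst case. We call the retained paths *candidates* and prove three results.

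1. For $n\ge3$, the maximum number of candidates from one client to another is exactly $2n-4$. Only the degree constraints are used, so this also holds for the original tournament constraints.
2. With at least two scenarios, the maximum number of violated inequalities is $\Theta(|\Omega|^2n^3)$ in both subclasses. They can be listed, as pairs of pointers to paths, in that many arithmetic operations. The exponent 6 can thus be lowered to 3, and no further.
3. Separation is strongly NP-complete for arc sets that become acyclic after deleting one arc, although the validity of such an inequality can be checked in polynomial time.

The lower bound in the second result concerns listing all violated inequalities. It does not concern finding just one.

Our upper bound combines the Birkhoff decomposition with the triangular criterion for linear independence. The paths turn out to be related by riffle shuffles (see Bayer and Diaconis, 1992), which restricts their orders on three and four clients. Bounding families of permutations through such restrictions is studied by Cheong et al. (2013). We also split cycles along chords, as is customary in anti-Ramsey theory (Erdős et al., 1975).

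Section 2 gives the definitions, and Section 3 counts the candidates. Section 4 contains the algorithm and the matching lower bound. Section 5 treats cyclic arc sets, and Section 6 concludes.

## 2 Problem definition

This section recalls the model and the inequalities. It also shows how to turn a mixture of routings into a solution of the LP relaxation.

### 2.1 The LP relaxation

Let $V'$ be a set of $n\ge3$ clients, let $0$ and $n+1$ be the depots, and let $\Omega$ be a set of at least two scenarios. Travel times $t_{uv}$ are positive and satisfy the triangle inequality. Client $v$ must be assigned a window $[y_v,y_v+w_v]$ of given width $w_v$ inside an exogenous window $[s_v,e_v]$.

In scenario $\omega$, the flow on arc $(u,v)$ is $x^\omega_{uv}$ and the time of service at $v$ is $\tau_v^\omega$. The LP relaxation of Dalmeijer and Spliet (2016) has two groups of constraints. The first group gives every client inflow and outflow one, excludes 2-cycles, and models capacity. These constraints are linear and concern one scenario at a time. With suitable auxiliary variables, they hold for every partition of the clients into routes that respect capacity. The second group is

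$$\tau_v^\omega-\tau_u^\omega\ \ge\ t_{uv}x_{uv}^\omega+(s_v-e_u)(1-x_{uv}^\omega), \tag{1}$$

$$s_0+t_{0v}\le\tau_v^\omega\le e_{n+1}-t_{v,n+1},\qquad y_v\le\tau_v^\omega\le y_v+w_v,\qquad s_v\le y_v\le e_v-w_v. \tag{2}$$

From now on, arcs join clients and paths are elementary. We write a path $p$ as a word, with client set $V_p$ and arc set $A_p$. Its transitive closure $T_p$ consists of the arcs $(u,v)$ for which $u$ precedes $v$ on $p$. A *routing* is a partition of $V'$ into paths, identified with the incidence vector of its arcs. Clients not mentioned in the description of a routing are served alone. The total flow on an arc set $F$ is written $x(F)$.

### 2.2 Precedence inequalities

Let $i\ne j$ be clients and let $S\subseteq V'\setminus\{i,j\}$. Let $F$ be a set of arcs with tails in $S\cup\{i\}$ and heads in $S\cup\{j\}$. Denote by $\delta_{ij}(S,F)$ the least travel time of an $(i,j)$-path in $F$ through all of $S$, or $\infty$ if there is none. Choose $S'$ and $F'$ likewise, with $i$ and $j$ exchanged. If $\omega\ne\omega'$ and $\delta_{ij}(S,F)+\delta_{ji}(S',F')>w_i+w_j$, then

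$$x^\omega(F)+x^{\omega'}(F')\le |S|+|S'|+1 \tag{3}$$

is a valid inequality, called a precedence inequality.

Consider an $(i,j)$-path $p$ and a $(j,i)$-path $q$ with total travel time above $w_i+w_j$, and let $S$ and $S'$ be their sets of interior clients. Taking $F=A_p$ and $F'=A_q$ gives a path precedence inequality. Taking $F=T_p$ and $F'=T_q$ gives a tournament precedence inequality.

All our examples use the next lemma. As in Appendix B of Dalmeijer and Spliet (2016), we make the solution optimal by setting the travel costs to zero.

**Lemma 1.** *Let travel times between the clients and window widths be given. For each $\omega\in\Omega$, let $\bar x^\omega$ be a convex combination of routings, with weights that are multiples of $1/K$ for an integer $K$. Then these data extend to an instance with an optimal LP solution $x$ such that:*

*(a) $x$ violates the same precedence inequalities as $\bar x$, each by at least half as much;*

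*(b) $x$ satisfies every valid inequality that involves only the flow variables of one scenario.*

*Proof.* Let $t^{\max}$ be the largest travel time and $w^{\max}$ the largest width, and put $\eta=1/(4nK)$. Use zero costs, unit demands, capacity $n$, and travel time $t^{\max}$ to and from the depots. Give all locations the exogenous window $[0,e]$, where $e=(n+1)t^{\max}/\eta+w^{\max}$. Any routing, used in all scenarios, is then a feasible solution.

Mix $\bar x^\omega$ with the routing that serves each client alone, giving the latter weight $\eta$. The result $x^\omega$ satisfies (b) and the first group of constraints. On arcs between clients it equals $(1-\eta)\bar x^\omega$. Set $\tau_v^\omega=y_v=t^{\max}$. Then (2) holds, and (1) holds because its right-hand side is at most $t^{\max}-\eta e\le0$.

The left-hand side of (3) is at most $2n$, so mixing lowers it by an amount between $0$ and $1/(2K)$. Every positive violation at $\bar x$ is at least $1/K$. This proves (a). □

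## 3 Candidate paths

In this section, $x$ is any non-negative vector on the arcs that gives each client inflow and outflow at most one. Define the *surplus* of a path by

$$\sigma(p)=x(T_p)-|A_p|+1,$$

and call $p$ a *candidate* if $\sigma(p)>0$. Removing the first or last client of a path removes one arc from $A_p$ and at most one unit of flow from $T_p$. The surplus therefore does not decrease. Hence subpaths of candidates are candidates, and backtracking retains exactly the candidates. A single client has surplus one, so $\sigma(p)\le1$ for all $p$.

**Observation 2.** *The left-hand side of a tournament precedence inequality exceeds its right-hand side by $\sigma^\omega(p)+\sigma^{\omega'}(q)-1$. If it is violated by $\varepsilon>0$, then both paths have surplus at least $\varepsilon$.*

### 3.1 Matchings and chains

A *matching* is an arc set with at most one arc entering and at most one arc leaving each client. By integrality of the bipartite matching polytope, $x$ is a convex combination of matchings $M$, with weights $\lambda_M$.

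The acyclic set $M\cap T_p$ partitions $V_p$ into paths, which we call *chains*. Each chain follows $M$ and is a subsequence of $p$. The number of chains is $\mathrm{ch}_M(p)=|V_p|-|M\cap T_p|$, and thus

$$\sigma(p)=\sum_M\lambda_M\bigl(2-\mathrm{ch}_M(p)\bigr). \tag{4}$$

We have $\mathrm{ch}_M(p)=1$ if and only if $A_p\subseteq M$, in which case we say that $M$ contains $p$.

Two paths *conflict* if no matching contains both. Paths with the same first client conflict unless one is a prefix of the other. The same holds for last clients and suffixes. In particular, distinct $(i,j)$-paths conflict.

**Lemma 3.** *Let $\mathcal C$ be a non-empty set of pairwise conflicting candidates. Then $\sum_{p\in\mathcal C}\sigma(p)\le1$. Moreover, some matching contains one member of $\mathcal C$ and splits every other member into exactly two chains.*

*Proof.* Consider the integer $\sum_{p\in\mathcal C}(2-\mathrm{ch}_M(p))$. At most one term is positive, and that term equals one. The sum is therefore at most one, and (4) gives the first claim. By (4), its average over $M$ is positive. Hence it equals one for some $M$, which means that one term is one and all others are zero. □

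### 3.2 Traces

Fix clients $i\ne j$ and let $U=V'\setminus\{i,j\}$. Apply Lemma 3 to the candidates from $i$ to $j$, remove the path that the matching contains, and repeat. This orders these candidates as $p_1,\dots,p_N$ and gives matchings $M_1,\dots,M_N$ with

$$\mathrm{ch}_{M_k}(p_k)=1,\qquad \mathrm{ch}_{M_k}(p_l)=2\quad\text{for all } l>k. \tag{5}$$

The *trace* of $p_k$ on $C\subseteq U$ is the word obtained by deleting all clients outside $C$. A *shuffle* of two disjoint words interleaves them while preserving the order within each.

**Lemma 4.** *The client sets of $p_1,\dots,p_N$ are totally ordered by inclusion. For $k<l$ and $C\subseteq U$, the traces $P$ of $p_k$ and $P'$ of $p_l$ satisfy at least one of the following:*

*(a) $P=XYZ$ for possibly empty words $X,Y,Z$, and $P'$ is a shuffle of $X$ and $Z$;*

*(b) $P$ is a subsequence of $P'$.*

*Proof.* The path $p_l$ is a shuffle of its two $M_k$-chains. One chain starts at $i$, and one ends at $j$. If this is the same chain, then it equals $p_k$, so $p_k$ is a subsequence of $p_l$. Otherwise, the chain from $i$ follows $p_k$ without reaching $j$, so it is a prefix of $p_k$. Similarly, the other chain is a suffix, disjoint from that prefix. Thus (a) or (b) holds for the paths themselves, and one client set contains the other. Both properties are preserved when clients are deleted. □

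**Lemma 5.** *The traces of $p_1,\dots,p_N$ have the following properties.*

*(i) On three clients, $abc$ and $cba$ do not both occur. On four clients, $abcd$ and $badc$ do not both occur.*

*(ii) If $uv$ and $vu$ both occur as traces on $\{u,v,d\}$, then at most one three-letter word occurs as a trace on $\{u,v,d\}$.*

*Proof.* Two distinct traces with the same letters must satisfy Lemma 4(a) with $Y$ empty. Among the pairs that are adjacent in the earlier trace, only the pair at the boundary of $X$ and $Z$ can be reversed in the later one. In both cases of (i), two adjacent pairs are reversed, whichever word comes first.

For (ii), let $P$ be a three-letter trace, say with $u$ before $v$, and compare it with $vu$. If $vu$ were the earlier trace, neither case of Lemma 4 would hold. So $P$ is earlier, and case (a) holds with $Y=d$. As $u$ and $v$ change order, $P=udv$. Every three-letter trace is therefore $udv$ or $vdu$, and (i) allows only one of these. □

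### 3.3 The number of candidates

We bound $N$ by a dimension count. For distinct clients $u,v$, let $f_{uv}\in\mathbb R^N$ have $l$-th entry one if $(u,v)\in T_{p_l}$, and zero otherwise. For $C\subseteq U$, let $W_C\subseteq\mathbb R^N$ be the subspace of vectors whose $l$-th entry depends only on the set $V_{p_l}\cap C$.

Note that $W_C\subseteq W_{C'}$ when $C\subseteq C'$. Also, $f_{uv}+f_{vu}\in W_C$ for $u,v\in C$. Modulo $W_C$, an unordered pair in $C$ thus determines its vector up to sign.

**Lemma 6.** *Consider an undirected cycle with client set $C\subseteq U$, where $|C|\ge3$. The vectors of its edges are linearly dependent modulo $W_C$.*

*Proof.* We use induction on $|C|$.

Let $|C|=3$. As the client sets are nested, we can write $C=\{u,v,d\}$ so that each trace has letter set $\emptyset$, $\{u\}$, $\{u,v\}$ or $C$. A combination of the three edge vectors lies in $W_C$ if it is constant on the two-letter traces and constant on the three-letter traces. If both $uv$ and $vu$ occur, this amounts to one homogeneous equation, by Lemma 5(ii). Otherwise it amounts to at most two, since Lemma 5(i) allows at most three three-letter traces. There are three unknown coefficients, so a non-zero solution exists.

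Let $|C|\ge4$. If the vector of some edge lies in $W_C$, we are done, so assume that none does.

Suppose first that the vector of some chord is not in $W_C$. The chord splits the cycle into two shorter cycles, and by induction each gives a non-trivial relation modulo $W_C$. If one relation does not involve the chord, we are done. Otherwise, each also involves an edge of the original cycle, because the chord is non-zero modulo $W_C$. The two cycles share no such edge, so eliminating the chord leaves a non-trivial relation.

It remains to treat the case in which the vectors of all chords lie in $W_C$. As the client sets are nested, there is a client $d\in C$ such that every path visiting $d$ visits all of $C$. Let $b,c,d,e$ be consecutive on the cycle. We find a relation among the four pairs $bc$, $cd$, $de$ and $eb$.

Consider first the paths that avoid $d$. No two of them visit $b$ and $c$ in opposite orders. Otherwise, by Lemma 5(ii), $f_{cd}$ would be constant on the paths that visit $d$. It is zero on the other paths, so it would lie in $W_C$, which we excluded. The same argument applies to $b$ and $e$. Hence, on the paths that avoid $d$, the vectors of all four pairs depend only on which clients of $C$ are visited.

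Now consider the paths that visit $d$. Since $bd$ and $ce$ are chords, each of these two pairs has the same order on all such paths. Write $\{b,d\}=\{u,u'\}$ with $u$ first, and $\{c,e\}=\{v,v'\}$ with $v$ first. Table 1 gives the possible traces and the vectors of the four pairs.

| Row | Trace | $f_{vu'}$ | $f_{v'u'}$ | $f_{vu}$ | $f_{v'u}$ |
|---|---|---|---|---|---|
| 1 | $u\,u'\,v\,v'$ | 0 | 0 | 0 | 0 |
| 2 | $u\,v\,u'\,v'$ | 1 | 0 | 0 | 0 |
| 3 | $u\,v\,v'\,u'$ | 1 | 1 | 0 | 0 |
| 4 | $v\,u\,u'\,v'$ | 1 | 0 | 1 | 0 |
| 5 | $v\,u\,v'\,u'$ | 1 | 1 | 1 | 0 |
| 6 | $v\,v'\,u\,u'$ | 1 | 1 | 1 | 1 |

Table 1: The shuffles of $uu'$ and $vv'$.

By Lemma 5(i), one of rows 2 and 5 is absent, and so is one of rows 3 and 4. In each of the four cases, two columns agree on all remaining rows. The difference of these two vectors is zero on the paths that visit $d$, and so it lies in $W_C$.

If $|C|=4$, this is a relation between two edges. If $|C|>4$, then $eb$ is a chord, and its vector may be dropped from the relation. A non-trivial relation on the edges remains. □

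**Theorem 7.** *For $n\ge3$ and clients $i\ne j$, there are at most $2n-4$ candidates from $i$ to $j$.*

*Proof.* Define $h_k\in\mathbb R^N$ by

$$h_k(l)=2-\mathrm{ch}_{M_k}(p_l)=2-|V_{p_l}|+\sum_{(u,v)\in M_k}f_{uv}(l).$$

By (5), $h_k(k)=1$ and $h_k(l)=0$ for $l>k$, so $h_1,\dots,h_N$ span $\mathbb R^N$. The vector with entries $2-|V_{p_l}|$ lies in $W_U$. So does every $f_{uv}$ that involves $i$ or $j$. Hence the vectors $f_{uv}$ with $u,v\in U$ span $\mathbb R^N/W_U$.

Choose a basis of this quotient among them. It uses each unordered pair at most once, and by Lemma 6 these pairs form a forest on $U$. It therefore has at most $n-3$ elements. The sets $V_{p_l}\cap U$ are nested, so at most $n-1$ of them are distinct, and $\dim W_U\le n-1$. It follows that $N\le2n-4$. □

**Proposition 8.** *For every $n\ge3$, some convex combination of routings has $2n-4$ candidates from $i$ to $j$.*

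*Proof.* Put $r=n-3$ and name the clients $i=u_0,u_1,\dots,u_r,z,j$. For $0\le h\le r$, define

$$p_h^+=u_0\cdots u_h\,z\,u_{h+1}\cdots u_r\,j,\qquad p_h^-=u_0\cdots u_h\,j .$$

The routing of $p_h^+$ is that path alone. The routing of $p_h^-$ consists of that path and $z\,u_{h+1}\cdots u_r$. Order the $2n-4$ paths as $p_r^+,p_r^-,p_{r-1}^+,p_{r-1}^-,\dots,p_0^+,p_0^-$.

Each routing splits every later path into at most two chains. Indeed, a later $p_g^-$ is covered by $u_0\cdots u_g$ and $j$. For $g<h$, the routing of $p_h^+$ covers $p_g^+$ by $u_0\cdots u_h$ and $z\,u_{h+1}\cdots u_r\,j$. The routing of $p_h^-$ covers it by its own two paths.

Give the $k$-th routing a weight $\lambda_k$ proportional to $n^{-k}$. No path has more than $n$ chains, and $\sum_{k>l}\lambda_k<\lambda_l/(n-1)$. By (4), the $l$-th path has surplus at least $\lambda_l-(n-2)\sum_{k>l}\lambda_k>0$. □

An inequality is defined by a pair of paths, but this does not square the count.

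**Corollary 9.** *Fix a solution to the LP relaxation, clients $i\ne j$ and scenarios $\omega\ne\omega'$. The violated tournament precedence inequalities all have the same path $p$, or all have the same path $q$. There are at most $2n-4$ of them, and at most $1/\varepsilon$ are violated by $\varepsilon$ or more. Over all clients and scenarios, at most*

$$|\Omega|(|\Omega|-1)\,n(n-1)(n-2)$$

*tournament precedence inequalities are violated.*

*Proof.* Suppose that $(p,q)$ and $(p',q')$ are violated, with $p\ne p'$ and $q\ne q'$. The four surpluses then sum to more than two, contradicting Lemma 3. A bipartite graph without two disjoint edges is a star, which gives the first claim. The next two bounds follow from Observation 2, Theorem 7 and Lemma 3. For the total, note that $(i,j,\omega,\omega')$ and $(j,i,\omega',\omega)$ give the same inequalities. □

## 4 Listing violated inequalities

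We first give an algorithm, and then show that its running time cannot be improved.

### 4.1 A cubic algorithm

Backtracking tries up to $n$ extensions of each candidate, which gives $O(n^4)$ tests. We save a factor $n$ by extending at both ends. For a candidate $p$, let $L(p)$ be the set of clients $u$ for which $up$ is a candidate. Define $R(p)$ likewise for $pv$. If $upv$ is a candidate, then $u\in L(p)$ and $v\in R(p)$. Each such pair can be tested in constant time, because

$$\sigma(upv)=\sigma(up)+\sigma(pv)-\sigma(p)+x_{uv}. \tag{6}$$

Call $p$ *branching* if $|L(p)|\ge3$ and $|R(p)|\ge3$. The next lemma limits the number of failed tests.

**Lemma 10.** *There are at most $2n$ branching candidates.*

*Proof.* Let $p$ be branching. The flow from $V_p$ to the other clients is at most $|V_p|-x(T_p)=2-\sigma(p)$. Each $v\in R(p)$ receives more than $1-\sigma(p)$ of it. Hence $3(1-\sigma(p))<2-\sigma(p)$, that is, $\sigma(p)>1/2$. By Lemma 3, no two branching candidates conflict.

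We claim that $p$ is the longest branching candidate with its first client, or the longest with its last client. This proves the lemma. If the claim fails, there are non-empty words $X$ and $Z$ such that $Xp$ and $pZ$ are branching. Let $a$ be the last client of $X$ and $z$ the first client of $Z$. Choose distinct $v_1,v_2\in R(Xp)\setminus\{z\}$ and distinct $u_1,u_2\in L(pZ)\setminus\{a\}$.

The candidates $Xpv_1$, $Xpv_2$, $u_1pZ$ and $u_2pZ$ conflict pairwise. By Lemma 3, some matching $M$ contains one of them and splits each of the others into two chains. After reversing all arcs or renaming if necessary, $M$ contains $Xpv_1$.

Choose $u\in\{u_1,u_2\}$ with $(u,z)\notin M$, and consider $upZ$. The client $u$ starts a chain. So does the first client of $p$, whose predecessor in $M$ is $a\ne u$. So does $z$, because $(u,z)\notin M$ and every arc of $M$ with its tail in $p$ ends in $p$ or at $v_1$. This gives three chains, a contradiction. □

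We store each candidate as a record with pointers to the two subpaths obtained by dropping an end. An inequality is reported as a pair of pointers to records.

**Theorem 11.** *All candidates of a scenario can be listed in $O(n^3)$ arithmetic operations. For any solution to the LP relaxation, all violated path and tournament precedence inequalities can be listed in $O(|\Omega|^2n^3)$ arithmetic operations.*

*Proof.* Start with the single clients and the arcs with positive flow. Process the candidates in order of their number of clients. For each $p$, test by (6) all $u\in L(p)$ and $v\in R(p)$ with $u\ne v$. If $upv$ is a candidate, create its record and add it to the right extensions of $up$ and the left extensions of $pv$. By induction, both lists of a candidate are complete before it is processed. The end clients, the travel time and the flow on the path itself are updated in constant time.

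By Theorem 7 there are $O(n^3)$ candidates, so $\sum_p(|L(p)|+|R(p)|)=O(n^3)$. A candidate that is not branching causes at most $2(|L(p)|+|R(p)|)$ tests. By Lemma 10, the branching candidates cause at most $2n^3$ tests together.

Next, group the candidates by scenario, first client and last client. In a violated inequality, one of the two paths has surplus above $1/2$. By Lemma 3, each group has at most one such path. For every $(i,j,\omega,\omega')$, take this path $q$ from group $(\omega',j,i)$, if it exists. Test it against each of the at most $2n-4$ paths in group $(\omega,i,j)$, checking travel time and violation. If both surpluses exceed $1/2$, report the pair for only one order of the scenarios.

A violated path precedence inequality gives a violated tournament precedence inequality on the same paths. The same scan therefore finds both classes. □

### 4.2 A matching lower bound

**Theorem 12.** *Let $n\ge3$, $|\Omega|\ge2$, $m=\lfloor n/3\rfloor$ and $1\le k\le m$. For each statement below, there is an instance with an optimal LP solution for which it holds.*

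*(a) At least $\lfloor|\Omega|^2/4\rfloor\,m^2k$ tournament precedence inequalities are violated by $1/(2k)$ or more.*

*(b) At least $\lfloor|\Omega|^2/4\rfloor\,m^2(k+1)$ path precedence inequalities are violated by $2^{-k-2}$ or more.*

*Both solutions satisfy every valid inequality on the flow variables of a single scenario. With $k=m$, they show that the bound $O(|\Omega|^2n^3)$ is optimal for each class.*

*Proof.* We describe $\bar x$ and apply Lemma 1. Let all travel times be $1$ and all widths $1/2$. Every $(i,j)$-path and $(j,i)$-path then define an inequality. Select distinct clients $a_1,\dots,a_m$, $b_1,\dots,b_m$ and $c_1,\dots,c_k$.

Split $\Omega$ into two parts of sizes $\lfloor|\Omega|/2\rfloor$ and $\lceil|\Omega|/2\rceil$. In the scenarios of the second part, use the route $b_1\cdots b_m\,a_1\cdots a_m$. For $1\le r,s\le m$, every arc of the path

$$q_{rs}=b_s\cdots b_m\,a_1\cdots a_r$$

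has flow one.

For (a), let $C_1,\dots,C_k$ be the cyclic rotations of $c_1\cdots c_k$. In the scenarios of the first part, give weight $1/k$ to each route $a_1\cdots a_m\,C_g\,b_1\cdots b_m$. Consider

$$p_{rhs}=a_r\cdots a_m\,C_h\,b_1\cdots b_s. \tag{7}$$

Route $h$ contains this path. For $g\ne h$, write $C_g=YZ$ and $C_h=ZY$. Route $g$ splits the path into the two chains $a_r\cdots a_mY$ and $Zb_1\cdots b_s$. By (4), the surplus is $1/k$. Hence $p_{rhs}$ and $q_{rs}$ give a violation of $1/k$, for all $r,h,s$ and for every choice of one scenario from each part.

For (b), let $C_g=c_1\cdots c_g$ for $0\le g\le k$ instead. Routing $g$ consists of $a_1\cdots a_m\,C_g\,b_1\cdots b_m$ and $c_{g+1}\cdots c_k$, and has weight $\lambda_g=2^g/(2^{k+1}-1)$. Of the arcs of the path $p$ in (7), it misses none if $g=h$, one if $g>h$, and two if $g<h$. The path precedence inequality of $p$ and $q_{rs}$ is therefore violated by

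$$\bar x(A_p)-|A_p|+1=\lambda_h-\sum_{g<h}\lambda_g=\frac1{2^{k+1}-1}.$$

In both cases the inequalities are distinct, because their supports determine the scenarios and the paths. □

### 4.3 Violation tolerances

Implementations usually ignore small violations. With such a tolerance, the two classes behave differently.

**Proposition 13.** *Let $0<\varepsilon\le1/8$. Over all instances and LP solutions, the maximum number of inequalities violated by at least $\varepsilon$ is*

$$\Theta\bigl(|\Omega|^2n^2\min\{n,1/\varepsilon\}\bigr)\qquad\text{and}\qquad\Theta\bigl(|\Omega|^2n^2\min\{n,\log(1/\varepsilon)\}\bigr)$$

*for the tournament and the path precedence inequalities, respectively.*

*Proof.* For the lower bounds, use Theorem 12 with $k=\min\{m,\lfloor1/(2\varepsilon)\rfloor\}$ and with $k=\min\{m,\lfloor\log_2(1/\varepsilon)\rfloor-2\}$. Corollary 9 gives all upper bounds except the logarithmic one. For that bound, by the first claim of Corollary 9, it suffices to count the $(i,j)$-paths $p$ in one scenario with

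$$x(A_p)-|A_p|+1=\sum_M\lambda_M\bigl(1-|A_p\setminus M|\bigr)\ge\varepsilon .$$

Order them as $p_1,\dots,p_N$ by non-decreasing number of clients. Let $\Lambda_k$ be the total weight of the matchings that contain $p_k$. If such a matching misses exactly one arc of $p_l$, then $p_l$ is a prefix of $p_k$ followed by a disjoint suffix. As $p_l\ne p_k$, it then has fewer clients. For $l>k$, the matching thus misses at least two arcs of $p_l$. Hence $\Lambda_l\ge\varepsilon+\sum_{k<l}\Lambda_k$ for all $l$, which gives $1\ge\sum_l\Lambda_l\ge(2^N-1)\varepsilon$. □

### 4.4 Remarks

None of the inequalities in Theorem 12(a) is implied by the other tournament precedence inequalities. To see this, use $p_{rhs}$ as a route in one scenario and $q_{rs}$ in the other, and serve all remaining clients alone. The candidates are then the subpaths of the routes. The two paths share only their end clients, so their own inequality is the only one in the class that is violated.

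The tournament constraint of Ascheuer et al. (2000) for an infeasible path $p$ is $x(T_p)\le|A_p|-1$. It is violated exactly when $p$ is a candidate. In any routing model with inflows and outflows at most one, at most $2n(n-1)(n-2)$ such constraints on paths with at least one arc are therefore violated. They can be listed with $O(n^3)$ operations and one feasibility test per candidate.

## 5 Almost acyclic precedence inequalities

If an LP solution satisfies all tournament precedence inequalities, it satisfies all precedence inequalities with acyclic $F$ and $F'$ (Dalmeijer and Spliet, 2016, Lemma 13). Theorem 11 thus separates the whole acyclic class. Call a precedence inequality *almost acyclic* if each of $F$ and $F'$ becomes acyclic after deleting at most one arc.

**Theorem 14.** *Deciding whether a solution to the LP relaxation violates an almost acyclic precedence inequality is strongly NP-complete. This holds with two scenarios and symmetric travel times. It holds even for solutions that satisfy all tournament precedence inequalities and every valid inequality on the flow variables of a single scenario.*

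*Proof.* See Appendix A. □

The co-NP-hardness proof of Dalmeijer and Spliet rests on the difficulty of evaluating $\delta_{ij}(S,F)$. For almost acyclic sets, this value is computable in polynomial time. The difficulty lies in choosing $F$.

## 6 Conclusion

We have shown that there are at most $2n-4$ candidate paths from one client to another, and that this number is attained. As a result, all violated path and tournament precedence inequalities can be listed in $O(|\Omega|^2n^3)$ operations, which is optimal. Unless P = NP, polynomial separation does not extend to arc sets that are one arc away from acyclic.

These are worst-case results. Our examples have zero travel costs, and we do not claim that the solutions are extreme points of the LP relaxation. It would be useful to know how many candidates occur in practice, and whether two-sided extension saves time there. It also remains open whether a single violated tournament precedence inequality can be found in time subcubic in $n$.

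## A Proof of Theorem 14

We first prove membership in NP. Next, we express Vertex Cover as the problem of cutting all short paths in an acyclic network. Reductions of this kind are known from Bar-Noy et al. (1995) and Baier et al. (2010). Finally, we turn the paths of the network into routes, using the correspondence behind the dynamic program for pyramidal tours (see Gilmore et al., 1985).

**The problem is in NP**

It suffices to compute $\delta_{ij}(S,F)$ in polynomial time when $F\setminus\{(b,a)\}$ is acyclic. Order $S\cup\{i,j\}$ topologically for that arc set. A path through all these clients that avoids $(b,a)$ must follow this order. A path that uses $(b,a)$ consists of two increasing paths, from $i$ to $b$ and from $a$ to $j$, that partition the clients. The shortest such pair is found by dynamic programming. We append the clients in order to one of the two paths, and keep the current last client of each path, if any, as the state.

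**An acyclic network**

Vertex Cover is NP-complete (Karp, 1972). An instance consists of a graph with vertices $1,\dots,\nu$ and edge set $E$, and an integer $0\le\kappa<\nu$. We construct a network $D$ with nodes

$$o,\ g,\ 1^-,\ 1^+,\ \dots,\ \nu^-,\ \nu^+,\ d_1,\ d_2,\ z,$$

listed in topological order. Its arcs, which we call *links*, are given in Table 2.

| Link | Length |
|---|---|
| $(o,g)$ | $0$ |
| $(g,h^-)$ for each vertex $h$ | $h$ |
| $(h^-,h^+)$ for each vertex $h$ | $0$ |
| $(h^+,z)$ for each vertex $h$ | $\nu-h$ |
| $(h_1^+,h_2^-)$ for each edge $h_1h_2$ with $h_1<h_2$ | $0$ |
| $(g,h^+)$ and $(h^-,z)$ for each vertex $h$ | $\nu$ |
| $(o,d_1)$, $(d_1,z)$, $(o,d_2)$, $(d_2,z)$ | $\nu$ |

Table 2: The links of $D$.

Call an $(o,z)$-path *short* if its length is below $\nu$. A path that avoids the last two rows of Table 2 has the form $o\,g\,h_1^-h_1^+\cdots h_r^-h_r^+\,z$ and has length $\nu+h_1-h_r$. The short paths are exactly these paths with $r\ge2$. Each has an even number of links.

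Let $\theta=1/(4(\nu+|E|))$ and $\beta=(\kappa+1)\theta\le1/4$. Define a unit flow by sending

- $\theta$ along $o\,g\,h^-h^+z$ for each vertex $h$,
- $\theta$ along $o\,g\,h_1^+h_2^-z$ for each edge $h_1h_2$ with $h_1<h_2$,
- $3/8$ along each of $o\,d_1z$ and $o\,d_2z$.

All these paths have an even number of links. At most $3/8$ passes through any node other than $o$ and $z$.

**Lemma 15.** *A vertex cover of size at most $\kappa$ exists if and only if some set of links with total flow below $\beta$ meets every short path.*

*Proof.* Given a cover, take the links $(h^-,h^+)$ of its vertices. Each has flow $\theta$, and together they meet every short path.

Conversely, take such a set of links and discard those that lie on no short path. It does not contain $(o,g)$, which has flow $1/4$. Each of its links therefore has flow $\theta$, so there are at most $\kappa$ of them. For each link, choose a vertex $h$ such that $h^-$ or $h^+$ is an end of the link. For every edge $h_1h_2$ with $h_1<h_2$, the short path $o\,g\,h_1^-h_1^+h_2^-h_2^+z$ is met, so $h_1$ or $h_2$ is chosen. □

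**TWAVRP instance**

Renumber the nodes of $D$ as $0,\dots,m$, in the order above. The clients are $i=v_0$, $v_1,\dots,v_m$ and $j=v_{m+1}$. Let $B$ consist of the cycle $v_1v_2\cdots v_mv_1$ and one *jump* $(v_k,v_{l+1})$ for each link $(k,l)$. Deleting $(v_m,v_1)$ makes $B$ acyclic.

A jump and its reverse have travel time $\nu$ plus the length of the link. All other arcs have travel time $\nu$. These include $(v_m,v_1)$ and $(j,i)$, because $(g,d_2)$ and $(o,z)$ are not links. All travel times lie in $[\nu,2\nu]$, so the triangle inequality holds. Every client has width $((m+3)\nu-1)/2$.

**Lemma 16.** *The jumps of an $(i,j)$-path in $B$ through all clients correspond to the links of an $(o,z)$-path in $D$. The travel time of the former is $(m+1)\nu$ plus the length of the latter. Every $(o,z)$-path with an even number of links arises in this way.*

*Proof.* Let $1\le k<m$. If the path uses $(v_k,v_{k+1})$, then it uses no jump whose link has $k$ as an end. Otherwise, it leaves $v_k$ by a jump and enters $v_{k+1}$ by a jump. Exactly one selected link then leaves $k$, and exactly one enters $k$. Also, exactly one selected link leaves $0$, and exactly one enters $m$. Since $D$ is acyclic, the selected links form a single $(o,z)$-path. The travel time follows because the path in $B$ has $m+1$ arcs.

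Conversely, let $0=k_0<\dots<k_r=m$ be a path in $D$ with $r$ even. Put $Y_0=i$, $Y_{r+1}=j$ and $Y_s=v_{k_{s-1}+1}\cdots v_{k_s}$ for $1\le s\le r$. The jump of the $s$-th link leads from the end of $Y_{s-1}$ to the start of $Y_{s+1}$. The arc $(v_m,v_1)$ leads from the end of $Y_r$ to the start of $Y_1$. Hence $Y_0Y_2\cdots Y_r\,Y_1Y_3\cdots Y_{r+1}$ is the required path. □

**Solution to the LP relaxation**

By Lemma 16, the weighted paths of our unit flow give a convex combination $\bar x^1$ of routings. We have $\bar x^1(B)=m+1$. Each jump carries the flow of its link, and each arc of the cycle carries at least $5/8$.

In scenario 2, use the route $ji$ with weight $\beta$, and otherwise serve all clients alone. All weights are multiples of $\theta/2$. Lemma 1 therefore gives an instance and an LP solution with polynomially bounded numerators and denominators. This solution violates the same precedence inequalities as $\bar x$, so we work with $\bar x$.

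**Violated inequalities correspond to vertex covers**

Consider any violated precedence inequality. The two flows in (3) are at most $|S|+1$ and $|S'|+1$, so they must exceed $|S|$ and $|S'|$, respectively. In scenario 2, the only flow between clients is $\beta<1$ on $(j,i)$. The part in that scenario thus has $S'=\emptyset$ and $F'=\{(j,i)\}$. The other part leads from $i$ to $j$ in scenario 1 and satisfies

$$\bar x^1(F)>|S|+1-\beta,\qquad \delta_{ij}(S,F)\ge(m+2)\nu. \tag{8}$$

The second condition is the validity condition, rewritten using that travel times are integers. Conversely, any $S$ and $F$ satisfying (8) give a violated precedence inequality.

Since $\bar x^1_{ij}=0$, the set $S$ is not empty. If it were a proper subset of $\{v_1,\dots,v_m\}$, some arc of the cycle would enter $S$ from outside $S\cup\{i\}$. Then $\bar x^1(F)\le|S|+1-5/8$, contradicting (8). Hence $S=\{v_1,\dots,v_m\}$ and $\bar x^1(B\setminus F)<\beta$. In particular, $F$ contains the whole cycle, so no tournament precedence inequality is violated.

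By Lemma 16 and (8), the links whose jumps are missing from $F$ meet every short path. Their total flow is below $\beta$, so Lemma 15 gives a vertex cover of size at most $\kappa$.

Conversely, suppose that such a cover exists. Take the links given by Lemma 15, and let $F$ be $B$ without their jumps. By Lemma 16, this set satisfies (8) with $S=\{v_1,\dots,v_m\}$. The resulting violated inequality is almost acyclic. This completes the proof of Theorem 14. □
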